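# The Price of Payoff-Dependent Delay in Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang and Luo (2025) introduced contextual linear bandits in which each payoff arrives after a delay proportional to its value. They asked for matching lower bounds and for an extension to general payoff-dependent delays. We answer both questions by determining the minimax regret, up to powers of $\log T$, for every bound on the delay tail, with either i.i.d. or adversarial action sets.

The answer depends on computation. In dimension $n$, with i.i.d. action sets and mean delay $\bar d$, the optimal overhead with $Q$ linear optimization calls per round is $\bar d(\sqrt n+n/\sqrt{\log Q})$. The overhead $\sqrt n\,\bar d$ known for a fixed action set therefore extends to contexts, but attaining it takes $\exp(\tilde\Omega(n))$ calls. With adversarial action sets and a long horizon, the overhead is $n\bar d$ even with unlimited computation. When the delay is the payoff and is at most $D$, the overhead is $D$ for i.i.d. sets and $\min\{\sqrt nD,\sqrt{DT}\}$ for adversarial sets.

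## 1 Introduction

In many sequential decision problems, the time needed to observe an outcome depends on the outcome. Survival times and network latencies are examples. The observations available at any moment are then a biased sample. For multi-armed bandits, Lancewicki et al. (2021) studied arbitrary joint laws of payoff and delay. Tang et al. (2024) and Schlisselberg et al. (2024) studied the case where the delay is the payoff.

Zhang et al. (2025) brought the latter model to contextual linear bandits. For i.i.d. action sets, their worst-case regret is $\tilde O(n^{3/2}\sqrt T+D)$, obtained by solving a linear optimization problem for each point of a cover of size $O(T^n)$. For a *fixed* action set, Schlisselberg, Zhang and Mansour (2026) later showed that the overhead $D$ is necessary, and that general payoff-dependent delays of mean $\bar d$ cost $\tilde\Theta(\sqrt n\,\bar d)$. These works leave open the cost of general delays when the action set changes, and whether it can be attained when the actions are too many to list.

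**Contributions.** Let $F(h)$ bound the probability that a delay is at least $h$, and allow $Q$ linear optimization calls per round. We prove that the minimax regret is $\tilde\Theta(\min\{T,n\sqrt T\}+\Gamma)$, where

$$
\Gamma=\max_{1\le h\le T}\;h\cdot\min\Big\{\sqrt{k_h},\;F(h)\Big(\sqrt{nk_h}+\frac{n}{\sqrt q}\Big)\Big\},\qquad q=1+\log Q. \tag{1}
$$

Here $k_h=1$ for i.i.d. action sets and $k_h=\min\{n,T/h\}$ for adversarial ones. Theorem 2.1 gives the precise statement. The table shows the overhead in three special cases, up to logarithms. The value $Q=\infty$ means full access to the action sets.

| Delays | i.i.d., $Q=\infty$ | i.i.d., polynomial $Q$ | adversarial, $Q=\infty$ | oblivious, polynomial $Q$ |
|---|---|---|---|---|
| Delay as payoff, maximum $D\le T$ | $D$ | $D$ | $\min\{\sqrt nD,\sqrt{DT}\}$ | $\min\{\sqrt nD,\sqrt{DT}\}$ |
| Mean at most $\bar d\in[1,T/n^{3/2}]$ | $\sqrt n\,\bar d$ | $n\bar d$ | $n\bar d$ | $n\bar d$ |
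| Withheld with probability at most $\varepsilon\le1/n$ | $\sqrt n\,\varepsilon T$ | $n\varepsilon T$ | $\sqrt n\,\varepsilon T$ | $n\varepsilon T$ |

- In Section 3, we attain (1) for i.i.d. action sets. In the model of Zhang et al., the algorithm has regret $O(n\sqrt{T\log T}+D)$ with three oracle calls per round.
- In Section 4, we attain (1) for adversarial action sets. We treat short delays with Euclidean projections, and cover the bias caused by long delays with a small family of oracle queries.
- In Section 5, we prove matching lower bounds. They show that payoff-dependent delay creates a computational gap even for a fixed action set. For example, with $T=n^3$ and $\bar d=n^2$, full access gives regret $\tilde O(T/\sqrt n)$, while every learner with polynomially many calls suffers $\tilde\Omega(T)$.

**Related works.** The closest work is Schlisselberg et al. (2026), which contains the fixed-set versions of the first two lower bounds in the first column, and the upper bound $\sqrt n\,\bar d$. For changing action sets, Howson et al. (2023) obtain overhead $n^{3/2}\bar d$ under payoff-*independent* delays. Oracle access is standard for large action sets (Agrawal and Goyal, 2013; Zhu et al., 2022; van Erven et al., 2025). Without delay, Gopalan (2026) attains regret $O(n\sqrt T)$ with one call per round. Our contribution concerns the term $\Gamma$.

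We borrow several tools:

- splitting samples into levels (Auer, 2002; Chu et al., 2011);
- recursions between true and estimated gaps (Simchi-Levi and Xu, 2022);
- payoff-independent designs for i.i.d. contexts (Zanette et al., 2021), and Gaussian widths in design (Katz-Samuels et al., 2020);
- counting pending actions in the design matrix (Desautels et al., 2014), and interleaving copies of a learner (Weinberger and Ordentlich, 2002);
- Maurey's sampling argument (Pisier, 1981).

Our lower bound combines the near-orthogonality behind the $\sqrt n$ price of misspecification (Lattimore et al., 2020) with the hidden-vertex obstruction to estimating diameters from an oracle (Brieden et al., 2001).

## 2 Preliminary

Assume $n\ge3$ and $T\ge2$. Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^n$, and write $\|x\|_V=\sqrt{x^\top Vx}$. In the theorems, $\tilde O$ and $\tilde\Theta$ hide only absolute constants and powers of $\log T$.

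**Protocol.** A parameter $\theta\in\mathbb B$ is unknown. In round $t\le T$, the learner picks $a_t$ from a finite set $\mathcal A_t\subset\mathbb B$. A loss and a delay $(u_t,d_t)\in[0,1]\times\{0,1,\dots,\infty\}$ are drawn afresh from an unknown joint law $P_{a_t}$, under which the loss has mean $\langle a_t,\theta\rangle$. The pair $(t,u_t)$ is revealed at the end of round $t+d_t$. The regret is

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(\langle a_t,\theta\rangle-\min_{a\in\mathcal A_t}\langle a,\theta\rangle\Big).$$

The learner knows a nonincreasing function $F:\{1,\dots,T\}\to[0,1]$ with $P_a(d\ge h)\le F(h)$ for all $a$ and all $h\le T$. In formulas, $F(h)$ is read as $0$ for $h>T$. *Delay as payoff* is the case $d=\lceil Du\rceil$, with $D$ a positive integer. Rewards are handled in the same way as losses, after changing signs.

**Action sets.** The sets may be *i.i.d.* from an unknown distribution, *oblivious* (any sequence fixed in advance), or *adaptive* (chosen from the past actions and outcomes). We call the last two adversarial.

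**Access.** With budget $Q<\infty$, the learner sees the sets only through an oracle $\mathsf O(\mathcal A_\tau,v)\in\arg\min_{a\in\mathcal A_\tau}\langle a,v\rangle$. Ties follow an order that is part of the instance. In round $t$, the learner makes at most $Q$ calls, to any sets with $\tau\le t$, and plays an action returned for $\mathcal A_t$. With $Q=\infty$, it sees $\mathcal A_t$ itself.

**Theorem 2.1.** *For every $F$, the minimax regret is $\tilde\Theta(\min\{T,n\sqrt T\}+\Gamma)$ in each of the following cases:*

1. *i.i.d. sets and $3\le Q\le\infty$, with $k_h=1$;*
2. *oblivious sets and $(2T)^4\le Q\le\infty$, with $k_h=\min\{n,T/h\}$;*
3. *adaptive sets and $Q=\infty$, with $k_h=\min\{n,T/h\}$.*

Since $\mathrm{Reg}\le T$, this follows from Theorems 3.3, 4.2, 4.3 and 5.1.

We use two standard facts. Let $\Lambda=2n\log(1+T)$. For $a_1,\dots,a_N\in\mathbb B$ with $N\le T$, put $V_i=I+\sum_{\tau<i}a_\tau a_\tau^\top$. Then

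$$\sum_i\|a_i\|^2_{V_i^{-1}}\le2\log\det V_{N+1}\le\Lambda,\qquad\Big\|\sum_ic_ia_i\Big\|_{V_{N+1}^{-1}}\le\|c\|_2 . \tag{2}$$

The first is the elliptical potential lemma (Abbasi-Yadkori et al., 2011). The second holds because $\sum_ia_ia_i^\top\preceq V_{N+1}$.

## 3 First Step: I.I.D. Action Sets

**Challenges.** Suppose we collect $N$ samples, wait $N$ rounds, and replace late losses by zero. Each label is then biased by at most $F(N)$. We must keep both this bias and the noise small on the good actions of a typical set, without enumerating those actions.

**Our ideas.** We measure errors with a function that the oracle can evaluate. For a set $\mathcal A$ and an estimate $\phi$ of $\theta$, define

$$b=\mathsf O(\mathcal A,\phi),\qquad\hat\Delta(a)=\langle a-b,\phi\rangle\ge0,\qquad\Phi(z)=\max_{a\in\mathcal A}\Big\{|\langle a-b,z\rangle|-\tfrac1{24}\hat\Delta(a)\Big\}.$$

The function $\Phi$ is convex and nonnegative, with $\Phi(0)=0$. The two calls $\mathsf O(\mathcal A,\phi/24\pm z)$ give its value and a maximizer.

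For the analysis, let $a^\star$ be optimal in $\mathcal A$, let $\Delta(a)=\langle a-a^\star,\theta\rangle$, and put

$$\mathrm{err}(\mathcal A,\phi)=\max_{a\in\mathcal A}\Big\{|\langle a-a^\star,\phi-\theta\rangle|-\tfrac12\Delta(a)\Big\}\ge0 .$$

Note that $\mathrm{err}(\mathcal A,0)\le1$. The next two lemmas are proved in Appendix A.

**Lemma 3.1.** *Let $e=\mathrm{err}(\mathcal A,\phi)$.*

*(i) Every $a\in\mathcal A$ satisfies $\Delta(a)\le2\hat\Delta(a)+2e$.*

*(ii) If $\phi'-\theta=z_1+z_2$, then $\mathrm{err}(\mathcal A,\phi')\le e/4+2\Phi(z_1)+2\Phi(z_2)$.*

**Lemma 3.2.** *Fix vectors $a_i$ and let $V=I+\sum_ia_ia_i^\top$. Let $\nu=V^{-1}\sum_i\eta_ia_i$, where the $\eta_i\in[-1,1]$ are independent and centered. If $0\prec U\preceq V$, $\xi\sim\mathcal N(0,U^{-1})$ and $\kappa\ge\sqrt{\pi/2}$, then $\mathbb Ef(\nu)\le\mathbb Ef(\kappa\xi)$ for every convex $f$.*

One Gaussian vector thus dominates the noise. The best of $M$ such vectors also dominates a bias about $\sqrt{\log M}$ times larger, which is where the budget enters.

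Set $M=\min\{\lfloor(Q-1)/2\rfloor,\lfloor e^n\rfloor\}$. Let $\omega$ be the expected largest absolute value of $M$ independent standard normals. Then $\omega=\Theta(\sqrt{1+\log M})=\Theta(\sqrt{\min\{n,q\}})$.

> **Algorithm 1.** Set $\phi_0=0$. For epochs $j=1,2,\dots$:
>
> 1. Set $N=N_j=2^{j-1}$, $\;\kappa=2+(1+\sqrt NF(N))/\omega$, $\;f_j=2\kappa\sqrt{6n\Lambda/N}$ and $V_1=I$. In this epoch, $b$, $\hat\Delta$ and $\Phi$ refer to $\phi_{j-1}$ and the current set.
> 2. In round $i=1,\dots,N$ of the epoch, draw independent $\xi_1,\dots,\xi_M\sim\mathcal N(0,V_i^{-1})$. Compute $X_i=\max_l\Phi(\kappa\xi_l)$ and an action $a$ attaining it. Play as $a_i$ whichever of $a,b$ has the larger $V_i^{-1}$-norm. Set $V_{i+1}=V_i+a_ia_i^\top$.
> 3. Play $b$ in each of the next $N$ rounds.
> 4. If $f_j<1$, set $\phi_j=V_{N+1}^{-1}\sum_{i\le N}a_iu_i\mathbb 1\{d_i<N\}$. Otherwise set $\phi_j=0$.

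**Theoretical performance.** The algorithm makes at most $2M+1\le Q$ calls per round.

**Theorem 3.3.** *Let $\gamma=\sqrt n+n/\sqrt q$. For i.i.d. action sets, Algorithm 1 has*

$$\mathrm{Reg}=O\Big(n\sqrt{T\log T}+\sum_{h=1}^T\min\{1,\gamma F(h)\sqrt{\log T}\}\Big)=\tilde O(n\sqrt T+\Gamma).$$

*For delay as payoff, the bound is $O(n\sqrt{T\log T}+D)$, already with $Q=3$.*

### 3.1 Analysis

We let the last epoch run to completion, which only increases the regret. Every epoch that starts has $N_j\le T$. Put $e_j=\mathbb E\,\mathrm{err}(\mathcal A,\phi_j)$, where $\mathcal A$ is an independent action set, and put $\bar f_j=\min\{1,f_j\}$.

**Step 1: the cost of exploration.** In round $i\le N$ of epoch $j$, let $G_i=\max_l\|\xi_l\|_{V_i}$. Since $\mathbb E\exp(\|\xi_l\|_{V_i}^2/4)=2^{n/2}$, Jensen's inequality gives $\mathbb EG_i^2\le4\log(M2^{n/2})\le6n$. For the maximizing pair $(l,a)$,

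$$X_i+\tfrac1{24}\hat\Delta(a_i)\le\kappa|\langle a-b,\xi_l\rangle|\le2\kappa G_i\|a_i\|_{V_i^{-1}}.$$

By Cauchy–Schwarz and (2),

$$\mathbb E\sum_{i\le N}\Big(X_i+\tfrac1{24}\hat\Delta(a_i)\Big)\le Nf_j. \tag{3}$$

Lemma 3.1(i), together with the trivial bound $2N_j$, shows that the regret of epoch $j$ is at most $48N_j\bar f_j+4N_je_{j-1}$.

**Step 2: the next estimate.** Suppose $f_j<1$. Condition on $\phi_{j-1}$ and $a_1,\dots,a_N$. These actions were chosen without using any outcome of the epoch. The labels $u_i\mathbb 1\{d_i<N\}$ are therefore independent, with means $\langle a_i,\theta\rangle+c_i$ where $|c_i|\le F(N)$.

With $V=V_{N+1}$, we obtain $\phi_j-\theta=\nu+\zeta$. Here $\nu$ is as in Lemma 3.2, and by (2),

$$\zeta=V^{-1}\Big(\sum_ic_ia_i-\theta\Big),\qquad\|\zeta\|_V\le1+\sqrt NF(N)\le\kappa\omega .$$

Fix $i\le N$ and any set $\mathcal A$, and let $\xi_1',\dots,\xi_M'$ be new draws from $\mathcal N(0,V_i^{-1})$. Lemma 3.2 gives $\mathbb E\Phi(\nu)\le\mathbb E\max_l\Phi(\kappa\xi_l')$. If $a$ attains $\Phi(\zeta)$, then

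$$\Phi(\zeta)\le\kappa\omega\|a-b\|_{V_i^{-1}}-\tfrac1{24}\hat\Delta(a)=\mathbb E\max_l|\langle a-b,\kappa\xi_l'\rangle|-\tfrac1{24}\hat\Delta(a)\le\mathbb E\max_l\Phi(\kappa\xi_l').$$

Now average over an independent $\mathcal A$ and remove the conditioning. The common upper bound becomes $\mathbb EX_i$, because the set of round $i$ is also independent of $(\phi_{j-1},V_i)$. Averaging over $i$ and using (3), both $\mathbb E\Phi(\nu)$ and $\mathbb E\Phi(\zeta)$ are at most $f_j$. Lemma 3.1(ii) yields

$$e_j\le e_{j-1}/4+4\bar f_j .$$

This also holds when $f_j\ge1$, since then $e_j\le1$.

**Combining everything.** Let $E=\sum_jN_je_{j-1}$. The recursion gives $E\le1+E/2+8\sum_jN_j\bar f_j$. Hence $\mathrm{Reg}=O(1+\sum_jN_j\bar f_j)$, where

$$f_j=O\Big(\sqrt{\log T}\,\big(n/\sqrt{N_j}+\gamma F(N_j)\big)\Big).$$

Every nonincreasing $g\ge0$ satisfies $\sum_jN_jg(N_j)\le2\sum_{h\le T}g(h)$, which proves the first bound. The second follows from $\min\{1,\gamma F(h)\}\le\Gamma/h$. For delay as payoff, take $F(h)=\mathbb 1\{h\le D\}$. ∎

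## 4 Extension to Adversarial Action Sets

An adversary can present new directions while the learner waits, so epochs no longer work. Instead we wait a fixed lag $L$ before using any loss, and treat losses still missing after that as bias.

In this section $k_h=\min\{n,T/h\}$. Let $L$ be the largest $h\le T$ with $F(h)(\sqrt{nk_h}+n/\sqrt q)\ge\sqrt{k_h}$, or $L=1$ if there is none. By (1),

$$L\sqrt{k_L}\le\Gamma+\sqrt n,\qquad hF(h)\Big(\sqrt{nk_h}+\frac n{\sqrt q}\Big)\le\Gamma\quad\text{for all }h>L. \tag{4}$$

A *record* is a set $\Psi$ of rounds. Given a record and a time $t$, write $h_\tau=L+t-\tau$, and let sums over $\tau$ range over $\tau\in\Psi$ with $\tau<t$. Define

$$V_t=I+\sum_\tau a_\tau a_\tau^\top,\qquad w_\tau=\|a_\tau\|_{V_\tau^{-1}},\qquad\hat\theta_t=V_t^{-1}\sum_\tau a_\tau u_\tau\mathbb 1\{d_\tau<h_\tau\},$$

$$B_t=\sum_\tau F(h_\tau)w_\tau,\qquad R_t=\sum_{\tau:\,h_\tau\le T/n}F(h_\tau)w_\tau+\Big(\sum_{h>\max\{L,T/n\}}F(h)^2\Big)^{1/2}.$$

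The learner knows $V_t$, $B_t$ and $R_t$ at the start of round $t$. It knows $\hat\theta_t$ at the start of round $t+L$.

Suppose $t\le T-L$. Under $P_{a_\tau}$, the label $u_\tau\mathbb 1\{d_\tau<h_\tau\}$ has mean $\langle a_\tau,\theta\rangle+c_\tau$ with $|c_\tau|\le F(h_\tau)$. Let $\eta_\tau$ be the label minus this mean. Then

$$\hat\theta_t-\theta=\nu_t-V_t^{-1}\theta+\zeta_t,\qquad\nu_t=V_t^{-1}\sum_\tau\eta_\tau a_\tau,\qquad\zeta_t=V_t^{-1}\sum_\tau c_\tau a_\tau. \tag{5}$$

We have $\|\zeta_t\|_{V_t}\le R_t$. This follows from the triangle inequality for the terms with $h_\tau\le T/n$, and from (2) for the others.

Call round $t$ *fresh* if $t>L$ and $\det V_t\le2\det V_{t-L}$, and *stale* otherwise. Put $t'=t-L$ for fresh rounds and $t'=t$ for stale rounds. In both cases $V_{t'}\preceq V_t\preceq2V_{t'}$. The next lemma is proved in Appendix B.

**Lemma 4.1.** *Every record satisfies the following.*

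*(i) $\sum_{t\in\Psi}w_t\le\sqrt{T\Lambda}$ and $\sum_{t\in\Psi}w_t\big(R_{t'}+B_{t'}/\sqrt{\min\{n,q\}}\big)=\tilde O(\Gamma)$.*

*(ii) If $\delta_1,\dots,\delta_T\ge0$ vanish on fresh rounds and $\sum_t\delta_t^2\le8L$, then $\sum_t\delta_t=\tilde O(\Gamma+\sqrt n)$.*

### 4.1 Full access

In a stale round we would like to use $\hat\theta_t$, which is not yet available. We substitute a point that moves little in Euclidean norm when the missing information arrives.

> **Algorithm 2.** Use one record containing all rounds. Set $\beta_t=1+\sqrt{2\Lambda}+R_t$ and $\mathcal C_t=\{\phi:\|\phi-\hat\theta_t\|_{V_t}\le\beta_t\}$. In round $t$:
>
> 1. If $t\le L$, set $\psi_t=0$. Otherwise let $\psi_t$ be the Euclidean projection of $\psi_{t-L}$ onto $\mathcal C_{t-L}$.
> 2. Play $a_t\in\arg\min_{a\in\mathcal A_t}\big\{\langle a,\psi_t\rangle-3\beta_{t'}\|a\|_{V_t^{-1}}\big\}$.

**Theorem 4.2.** *For adaptive action sets and $Q=\infty$, Algorithm 2 has $\mathrm{Reg}=\tilde O(n\sqrt T+\Gamma)$.*

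*Proof.* Fix $t\le T-L$. The $\eta_\tau\in[-1,1]$ in (5) are martingale differences for the filtration that contains all outcomes drawn so far, revealed or not. By Theorem 1 of Abbasi-Yadkori et al. (2011), with probability at least $1-T^{-2}$,

$$\|\nu_t\|_{V_t}^2\le\log\det V_t+4\log T\le2\Lambda.$$

Hence, with probability at least $1-1/T$, we have $\theta\in\mathcal C_t$ for all $t\le T-L$. The complement contributes at most $1$ to the regret, so assume this event.

Projection onto a convex set containing $\theta$ gives

$$\|\psi_{t+L}-\theta\|_2^2\le\|\psi_t-\theta\|_2^2-\|\psi_{t+L}-\psi_t\|_2^2 .$$

In particular, $\|\psi_t-\theta\|_2\le1$ for all $t$. Set $\delta_t=0$ in fresh rounds. In stale rounds, set $\delta_t=\|\psi_{t+L}-\psi_t\|_2$ if $t\le T-L$, and $\delta_t=1$ otherwise. Telescoping in each residue class modulo $L$ gives $\sum_t\delta_t^2\le2L$.

We claim that every $a\in\mathbb B$ satisfies

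$$|\langle a,\psi_t-\theta\rangle|\le3\beta_{t'}\|a\|_{V_t^{-1}}+\delta_t .$$

In a fresh round, $\psi_t$ and $\theta$ lie in $\mathcal C_{t'}$, so $\|\psi_t-\theta\|_{V_t}\le2\sqrt2\beta_{t'}$. In a stale round with $t\le T-L$, both $\psi_{t+L}$ and $\theta$ lie in $\mathcal C_t$, and the triangle inequality gives the claim. In the remaining rounds the left side is at most $1$.

By the choice of $a_t$, round $t$ costs at most $6\beta_{t'}w_t+2\delta_t$. Lemma 4.1 finishes the proof. ∎

### 4.2 Oracle access

Algorithm 2 maximizes a norm, which the oracle cannot do. However, the bias $\zeta_t$ is constrained in two ways. It has $V_t$-norm at most $R_t$, and it lies in $B_t$ times the convex hull of at most $2T$ known vectors of $V_t$-norm at most one. Maurey's argument then covers it by $(2T)^r$ queries of norm $R_t+B_t/\sqrt r$. We cover the noise by Gaussian queries, and use separate records to retain the independence required by Lemma 3.2.

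Let $r$ be the largest integer $r\le n$ with $(2T)^{r+3}\le Q$. Then $r\geq1$ and $\min\{n,q\}=O(r\log T)$. In this subsection, set

$$S=\lceil\log_2T\rceil,\qquad\ell=3\log(2T),\qquad M=\lceil11\ell\rceil,\qquad\kappa=20\sqrt\ell .$$

> **Algorithm 3.** Each level $s\le S$ has a record $\Psi_s$, initially empty, and vectors $\psi_{s,t}$, equal to zero for $t\le L$. At level $s$, all record quantities refer to $\Psi_s$.
>
> In round $t$, start with $\phi=0$. For $s=1,\dots,S$:
>
> 1. Let $b$, $\hat\Delta$ and $\Phi_{s,t}$ be those of $(\mathcal A_t,\phi)$. Put $V=V_{t'}$.
> 2. Form two kinds of *probes*:
>    - $\kappa\xi_1,\dots,\kappa\xi_M$, for independent $\xi_l\sim\mathcal N(0,V^{-1})$;
>    - $2(R_{t'}+B_{t'}/\sqrt r)\,y/\|y\|_V$, for every nonzero sum $y$ of $r$ elements, with repetition, of $\mathcal Y=\{\pm V^{-1}a_\tau/w_\tau:\tau\in\Psi_s,\ \tau<t'\}$.
> 3. If some probe $z$ has $\Phi_{s,t}(z)>2^{-s}$, let $a$ attain $\Phi_{s,t}(z)$. Play whichever of $a,b$ has the larger $V_t^{-1}$-norm, add $t$ to $\Psi_s$, and end the round.
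> 4. Otherwise the round *passes* level $s$. Set $\phi\leftarrow\hat\theta_{t-L}$ if $t$ is fresh, and $\phi\leftarrow\psi_{s,t}$ if it is stale.
>
> If all levels are passed, play $\mathsf O(\mathcal A_t,\phi)$.
>
> *Deferred update, at the start of round $t+L$, for each $s$.* If round $t$ passed level $s$ and was stale there, let $\delta_{s,t}=\max\{0,\Phi_{s,t}(\psi_{s,t}-\hat\theta_t)-2^{-s}\}$. Let $a$ be a maximizer in this evaluation, and choose $x=\pm(a-b)$ with $\langle x,\psi_{s,t}-\hat\theta_t\rangle\ge0$. Set $\psi_{s,t+L}=\psi_{s,t}-\delta_{s,t}x/4$. In all other cases, set $\psi_{s,t+L}=\psi_{s,t}$.

In line 3 we have $a\ne b$, so every recorded $w_\tau$ is positive. A round uses at most $S(3+2M+2(2T)^r)+1\le(2T)^{r+3}\le Q$ calls. With $r=1$, which already gives the last column of the table, it uses $O(T\log T)$ calls and polynomial time.

**Theorem 4.3.** *For oblivious action sets and $Q\ge(2T)^4$, Algorithm 3 has $\mathrm{Reg}=\tilde O(n\sqrt T+\Gamma)$.*

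The proof rests on the following lemma, proved in Appendix B. It says that passing a level certifies an estimate, even one that has not yet been computed.

**Lemma 4.4.** *With probability $1-O(1/T)$, both of the following hold. Every Gaussian draw has $\|\xi_l\|_V\le\sqrt n+\sqrt{2\ell}$. Whenever round $t$ passes level $s$ with $t'\le T-L$, we have $\Phi_{s,t}(\hat\theta_{t'}-\theta)\le2^{-s}$.*

*Proof of Theorem 4.3.* Assume this event. Its complement contributes $O(1)$ to the regret.

**Step 1: the deferred updates.** Consider an update with $\delta_{s,t}>0$. By definition,

$$\langle x,\psi_{s,t}-\hat\theta_t\rangle=\delta_{s,t}+2^{-s}+\hat\Delta(a)/24 .$$

Lemma 4.4 gives $|\langle x,\hat\theta_t-\theta\rangle|\le2^{-s}+\hat\Delta(a)/24$. Thus $\langle x,\psi_{s,t}-\theta\rangle\ge\delta_{s,t}$. Since $\|x\|_2\le2$,

$$\|\psi_{s,t+L}-\theta\|_2^2\le\|\psi_{s,t}-\theta\|_2^2-\delta_{s,t}^2/4 .$$

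In particular, $\|\psi_{s,t}-\theta\|_2\le1$ always. Set $\delta_{s,t}=2$ for stale rounds $t>T-L$, and $\delta_{s,t}=0$ wherever it is still undefined. Telescoping modulo $L$ gives $\sum_t\delta_{s,t}^2\le8L$. With $\delta_t=\sum_s\delta_{s,t}$, Lemma 4.1(ii) yields $\sum_t\delta_t=\tilde O(\Gamma+\sqrt n)$.

**Step 2: the error after each level.** Fix $t$. Let $e_s=\mathrm{err}(\mathcal A_t,\phi)$ after level $s$ is passed, so that $e_0\le1$. Apply Lemma 3.1(ii) with $(z_1,z_2)$ equal to:

- $(\hat\theta_{t-L}-\theta,\,0)$ if $t$ is fresh;
- $(\hat\theta_t-\theta,\,\psi_{s,t}-\hat\theta_t)$ if $t$ is stale and $t\le T-L$;
- $(\psi_{s,t}-\theta,\,0)$ otherwise, in which case $\Phi_{s,t}(z_1)\le2$.

In each case $e_s\le e_{s-1}/4+4\cdot2^{-s}+2\delta_{s,t}$. By induction, $e_s\le8\cdot2^{-s}+2\sum_{j\le s}\delta_{j,t}$.

**Combining everything.** By Lemma 3.1(i), a round that passes all levels costs at most $2e_S\le16/T+4\delta_t$.

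Suppose instead that round $t$ stops at level $s$, with probe $z$ and maximizer $a$. The probe satisfies

$$\|z\|_V\le\beta_{s,t}:=\kappa(\sqrt n+\sqrt{2\ell})+2(R_{t'}+B_{t'}/\sqrt r).$$

Also $\|a-b\|_{V^{-1}}\le2\sqrt2w_t$, because $V_t\preceq2V$. Therefore

$$2^{-s}+\hat\Delta(a)/24<|\langle a-b,z\rangle|\le3\beta_{s,t}w_t.$$

By Lemma 3.1(i), the round costs at most

$$2\hat\Delta(a)+2e_{s-1}\le2\hat\Delta(a)+32\cdot2^{-s}+4\delta_t\le144\beta_{s,t}w_t+4\delta_t .$$

Lemma 4.1(i) and $\min\{n,q\}=O(r\log T)$ give $\sum_{t\in\Psi_s}\beta_{s,t}w_t=\tilde O(n\sqrt T+\Gamma)$. Summing over the $S$ levels completes the proof. ∎

## 5 Lower Bounds

The construction uses three effects. Censoring with probability $F(h)$ masks differences of order $F(h)$ for $h$ rounds. An oracle can hide an action much longer than those it returns. An adversary can repeat the construction in about $k_h$ orthogonal subspaces.

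**Theorem 5.1.** *For every $F$ and $Q$, every learner has regret $\Omega(\min\{T,n\sqrt T\}+\Gamma/\log T)$ on some instance. For $k_h=1$ the instance has a fixed action set. For $k_h=\min\{n,T/h\}$ it is oblivious. All actions and $\theta$ are nonnegative, as Zhang et al. (2025) require.*

*Proof.* The first term is classical, and Appendix C verifies it for nonnegative vectors. For the second, fix $h\le T$ with $p=F(h)>0$. Set

$$k=\Big\lfloor\min\Big\{k_h,\frac{n-1}2\Big\}\Big\rfloor,\qquad m=\Big\lfloor\frac{n-1}{2k}\Big\rfloor .$$

Then $k\ge k_h/6$, $mk\ge n/6$ and $kh\le T$. Further set

$$\rho^2=\min\{m,\,2\log(8QT)\},\qquad\lambda=\sqrt{2\log(16T)},\qquad\alpha=\min\Big\{1,\frac{pm\sqrt k}{\rho\lambda}\Big\}.$$

**Step 1: the instance.** Use one common coordinate and $k$ groups of $2m$ coordinates, padding with zeros. Draw $z_1,\dots,z_k$ independently and uniformly from $\{\pm1\}^m$.

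The parameter $\theta$ has common coordinate $1/\sqrt2$, and its group $j$ equals $(\mathbf 1+\alpha z_j,\mathbf 1-\alpha z_j)/\sqrt{8mk}$. For $x\in[-1,1]^m$, the action $a_j(x)$ has common coordinate $1/\sqrt2$, group $j$ equal to $(\mathbf 1+x,\mathbf 1-x)/\sqrt{8m}$, and zeros elsewhere. These vectors are nonnegative and lie in $\mathbb B$. The mean loss is

$$\mu_j(x)=\mu_0+\frac{\alpha\langle x,z_j\rangle}{4m\sqrt k}\in\Big[\frac12,1\Big],\qquad\mu_0=\frac12+\frac1{4\sqrt k}. \tag{6}$$

Divide the first $kh$ rounds into $k$ blocks of length $h$. Block $j$ offers $\{a_j(x):x\in\mathcal X_j\}$, and the last set is kept afterwards. Let $\mathcal K=\{x\in[-1,1]^m:\|x\|_2\le\rho\}$. There are two cases.

- If $\rho^2=m$, let $\mathcal X_j=\mathcal X=\{\pm1\}^m$.
- Otherwise, fix a finite $\mathcal X\subset\mathcal K$ whose convex hull contains $\mathcal K/2$, and let $\mathcal X_j=\mathcal X\cup\{-z_j/2\}$. Ties follow a fixed order on $\mathcal X$, with the extra point last.

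Call $x$ *masked* in block $j$ if $|\langle x,z_j\rangle|\le\rho\lambda$. This implies $|\mu_j(x)-\mu_0|\le p/4$. A masked action has outcome

$$(u,d)=\begin{cases}(\mu_0,\;0)&\text{with probability }1-p,\\ \big(\mu_0+(\mu_j(x)-\mu_0)/p,\;h\big)&\text{with probability }p.\end{cases}$$

Any other action has $(u,d)=(\mu_j(x),0)$. All losses lie in $[0,1]$ and have the correct means. The tail bound holds because $F$ is nonincreasing.

**Step 2: a run independent of $z_j$.** Fix a block $j$. Condition on the other vectors $z_i$, on the learner's randomness, and on independent coins of bias $p$ that decide which rounds are delayed. Nothing generated before block $j$ depends on $z_j$.

Define a *reference run* of the block as follows. The oracle answers as if $\mathcal X_j$ were $\mathcal X$. Each round of the block returns $\mu_0$ immediately or returns nothing, according to its coin. The queries and the actions $x_t\in\mathcal X$ of this run do not depend on $z_j$.

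The real run makes the same choices throughout the block, unless some $x_t$ is unmasked or some reference query strictly prefers the extra point. Since $\|x_t\|_2\le\rho$, Hoeffding's inequality bounds the probability of the first event by $2he^{-\lambda^2/2}\le1/8$.

The second event arises only when $\rho^2=2\log(8QT)<m$. Since $a_j(\cdot)$ is affine, a query minimizes some $\langle x,v\rangle$ over $\mathcal X_j$. It strictly prefers $-z_j/2$ only if

$$\langle z_j,v\rangle>\max_{x\in\mathcal K}\langle x,v\rangle=\min_{v=v'+v''}\big(\|v'\|_1+\rho\|v''\|_2\big).$$

The equality is the formula for the support function of an intersection; this way of bounding Rademacher sums appears in Montgomery-Smith (1990). For the minimizing split, the event forces $\langle z_j,v''\rangle>\rho\|v''\|_2$. This has probability at most $e^{-\rho^2/2}=1/(8QT)$. There are at most $QT$ queries, so the two runs differ with probability at most $1/4$ in total.

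**Step 3: the regret.** The best mean loss in block $j$ is at most $\mu_j(-z_j/2)$. When the runs agree, round $t$ therefore costs at least

$$\frac{\alpha}{4m\sqrt k}\Big(\langle x_t,z_j\rangle+\frac m2\Big).$$

The bracket has mean $m/2$ and is at most $3m/2$. Real regret is never negative. So the expected cost of the round is at least $\frac{\alpha}{4\sqrt k}\big(\frac12-\frac38\big)=\frac{\alpha}{32\sqrt k}$. Summing over $kh$ rounds, the regret averaged over $z_1,\dots,z_k$ is at least

$$\frac h{32}\min\Big\{\sqrt k,\;\frac{p\,mk}{\rho\lambda}\Big\}.$$

Finally,

$$\frac{mk}{\rho}\ge\frac16\max\Big\{\sqrt{nk_h},\frac n{\sqrt{2q\log(8T)}}\Big\}.$$

Maximizing over $h$ gives $\Omega(\Gamma/\log T)$, and some fixed choice of $z_1,\dots,z_k$ attains this value. ∎

**The entries of the table.** The first two rows concern smaller classes than those defined by a tail bound, so we check both directions.

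*Delay as payoff.* Taking $F(h)=\mathbb 1\{h\le D\}$ gives $\Gamma=D\sqrt{k_D}$, which is the first row. For the lower bound, use $h=\lceil D/2\rceil$, $\alpha=1$, $\mathcal X_j=\{\pm1\}^m$ and deterministic losses. By (6), every delay is at least $h$. No loss from a block arrives within that block, so Step 3 gives $\Omega(D\sqrt{k_D})$.

*Bounded mean.* Markov's inequality permits $F(h)=\min\{1,\bar d/h\}$. The hard instances for this $F$ have mean delay at most $hF(h)\le\bar d$. For i.i.d. sets, $\Gamma=\min\{T,\bar d(\sqrt n+n/\sqrt q)\}$. For adversarial sets, $\Gamma\le2n\bar d$, and $h=\lfloor T/n\rfloor$ gives $\Gamma\ge n\bar d/2$ in the stated range.

*Withheld payoffs.* For $F\equiv\varepsilon$, the maximum in (1) is attained at $h=T$, where $k_T=1$.

## 6 Conclusion

Formula (1) gives the price of payoff-dependent delay in terms of the delay tail, the way the action sets are generated, and the oracle budget. Our bounds are worst-case rather than gap-dependent, their logarithmic factors are not tight, and the algorithms need to know $F$. Adapting to an unknown tail and treating adaptive action sets under a finite budget are not addressed here.

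## A Omitted Details in Section 3

**Proof of Lemma 3.1.** By the definition of $e$,

$$\tfrac12\Delta(a)-e\le\langle a-a^\star,\phi\rangle\le\tfrac32\Delta(a)+e .$$

Since $b$ minimizes $\langle\cdot,\phi\rangle$, this gives $-e\le\langle b-a^\star,\phi\rangle\le0$. Subtracting,

$$\tfrac12\Delta(a)-e\le\hat\Delta(a)\le\tfrac32\Delta(a)+2e,\qquad\hat\Delta(a^\star)\le e .$$

This proves (i). For (ii), every $a\in\mathcal A$ satisfies $|\langle a-b,\phi'-\theta\rangle|\le\Phi(z_1)+\Phi(z_2)+\hat\Delta(a)/12$. Adding this inequality for $a$ and for $a^\star$ gives

$$|\langle a-a^\star,\phi'-\theta\rangle|\le2\Phi(z_1)+2\Phi(z_2)+\Delta(a)/8+e/4 ,$$

which implies (ii). ∎

**Proof of Lemma 3.2.** Given $\eta$, draw independent signs $\sigma_i$ with conditional means $\eta_i$. Unconditionally, these signs are independent and uniform. Let $g_i$ be independent standard normals. Then the variables $\sigma_i|g_i|$ are independent standard normals, and $\mathbb E\big[\sqrt{\pi/2}\,\sigma_i|g_i|\;\big|\;\eta\big]=\eta_i$.

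Jensen's inequality gives $\mathbb Ef(\nu)\le\mathbb Ef(Z)$, where $Z$ is a centered Gaussian with covariance $\frac\pi2V^{-1}(V-I)V^{-1}\preceq\kappa^2U^{-1}$. The vector $\kappa\xi$ has the law of $Z$ plus an independent centered Gaussian. A second application of Jensen's inequality finishes the proof. ∎

## B Omitted Details in Section 4

**Proof of Lemma 4.1.** (i) The first bound follows from (2) and Cauchy–Schwarz. Extend $w$ by zero outside $\Psi$. For any $f\ge0$, the two possible values of $t'$ and Cauchy–Schwarz give

$$\sum_tw_t\sum_{\tau<t'}f(L+t'-\tau)w_\tau\le\sum_{h>L}f(h)\sum_tw_t(w_{t+L-h}+w_{t-h})\le2\Lambda\sum_{h>L}f(h).$$

For $h>L$, inequality (4) gives three bounds:

- $F(h)\le\Gamma/(nh)$ when $h\le T/n$;
- $F(h)^2\le\Gamma^2/(nTh)$ when $h>T/n$;
- $F(h)\le\Gamma\sqrt{\min\{n,q\}}/(nh)$ in all cases.

With $H=1+\log T\ge\sum_{h\le T}1/h$, it follows that

$$\sum_tw_tR_{t'}\le\frac{2\Lambda H}{n}\Gamma+\sqrt{\frac{\Lambda H}n}\,\Gamma,\qquad\sum_t\frac{w_tB_{t'}}{\sqrt{\min\{n,q\}}}\le\frac{2\Lambda H}n\Gamma .$$

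(ii) A stale round $t>L$ has $\det V_t>2\det V_{t-L}$. By (2), each residue class modulo $L$ therefore contains at most $1+\Lambda$ stale rounds. Thus

$$\sum_t\delta_t\le\sqrt{8L\min\{T,L(1+\Lambda)\}}=\tilde O(L\sqrt{k_L}),$$

and (4) applies. ∎

**Proof of Lemma 4.4.** We use Gaussian concentration (Boucheron et al., 2013, Theorem 5.5). It states that a $\sigma$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. In particular, $\operatorname{Var}f\le\sigma^2$. It also shows that each draw violates the stated norm bound with probability at most $e^{-\ell}$.

*Independence.* Generate the outcomes from independent seeds, one for each pair of a level and a round. If round $t$ joins $\Psi_s$, its outcome is computed from $a_t$ and seed $(s,t)$. Rounds that pass all levels use separate seeds. This does not change the law of the process.

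Let $\mathcal G_s$ be generated by the seeds of levels below $s$ and by all the standard Gaussian vectors underlying the probes. The test at level $s$ uses the incoming $\phi$, the earlier rounds and actions in $\Psi_s$, and the Gaussians. It uses no loss or delay from $\Psi_s$. Those outcomes affect only the vector passed on to level $s+1$.

The action sets are fixed in advance. Induction on $s$, and on $t$ within each level, therefore shows that the following are $\mathcal G_s$-measurable: which rounds reach level $s$, their functions $\Phi_{s,t}$, the record $\Psi_s$, and its actions. Given $\mathcal G_s$, the outcomes in $\Psi_s$ are thus independent with laws $P_{a_\tau}$. Hence Lemma 3.2 applies conditionally to $\nu_{t'}$.

*A seminorm.* Fix $s$ and $t$, and suppose round $t$ reaches level $s$ with $t'\le T-L$. Define

$$\|z\|_\Phi=\max_{a\in\mathcal A_t}\frac{|\langle a-b,z\rangle|}{2^{-s}+\hat\Delta(a)/24},\qquad W=\mathbb E_{\xi\sim\mathcal N(0,V^{-1})}\|\xi\|_\Phi .$$

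Then $\Phi_{s,t}(z)\le2^{-s}$ if and only if $\|z\|_\Phi\le1$. Since $\mathbb E|\langle x,\xi\rangle|=\sqrt{2/\pi}\,\|x\|_{V^{-1}}$, we have

$$\|z\|_\Phi\le\sqrt{\pi/2}\;W\|z\|_V\quad\text{for all }z. \tag{7}$$

If $W=0$ there is nothing to prove, so assume $W>0$.

*The Gaussian probes bound $W$.* By (7), $\operatorname{Var}\|\xi\|_\Phi\le\pi W^2/2$. The Paley–Zygmund inequality gives

$$\Pr(\|\xi\|_\Phi\ge W/2)\ge\frac1{4(1+\pi/2)}\ge\frac1{11}.$$

The $M$ draws are made after $V$ and the seminorm are determined. Except with probability $e^{-\ell}$, one of them has $\|\xi_l\|_\Phi\ge W/2$. Passing the level then implies $W\le2/\kappa$.

*Noise.* For $\lambda\ge0$, Lemma 3.2, inequality (7) and Gaussian concentration give

$$\mathbb E\big[e^{\lambda\|\nu_{t'}\|_\Phi}\mid\mathcal G_s\big]\le\exp\Big(\lambda\sqrt{\pi/2}\,W+\tfrac12\lambda^2(\pi W/2)^2\Big).$$

So $\|\nu_{t'}\|_\Phi\le W\big(\sqrt{\pi/2}+\frac\pi2\sqrt{2\ell}\big)$, except with probability $e^{-\ell}$. Also $\|V^{-1}\theta\|_\Phi\le\sqrt{\pi/2}\,W$ by (7). On these events, passing the level implies

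$$\|\nu_{t'}-V^{-1}\theta\|_\Phi\le5W\sqrt\ell\le1/2 .$$

*Bias.* If $B_{t'}=0$, then $\zeta_{t'}=0$. Otherwise $\zeta_{t'}/B_{t'}$ lies in the convex hull of the symmetric set $\mathcal Y$, whose elements have $V$-norm at most $1$. Let $Y_1,\dots,Y_r$ be i.i.d. in $\mathcal Y$ with mean $\zeta_{t'}/B_{t'}$, and put $Z=\frac{B_{t'}}r\sum_iY_i$. Then

$$\mathbb EZ=\zeta_{t'},\qquad\mathbb E\|Z\|_V\le\|\zeta_{t'}\|_V+\frac{B_{t'}}{\sqrt r}\le R_{t'}+\frac{B_{t'}}{\sqrt r}.$$

Every nonzero value of $Z$ is a multiple of a probe of the second kind. If the level is passed, then

$$\|\zeta_{t'}\|_\Phi\le\mathbb E\|Z\|_\Phi\le\frac{\mathbb E\|Z\|_V}{2(R_{t'}+B_{t'}/\sqrt r)}\le\frac12 .$$

By (5), the noise and bias bounds give $\|\hat\theta_{t'}-\theta\|_\Phi\le1$. The total failure probability is at most $TS(M+2)e^{-\ell}=O(1/T)$. ∎

## C Omitted Details in Section 5

We prove the bound $\Omega(\min\{T,n\sqrt T\})$. Use the vectors of Section 5 with $k=1$, $m=\lfloor(n-1)/2\rfloor$, $\mathcal X_1=\{\pm1\}^m$ and $\alpha=\min\{1/2,\,m/(4\sqrt T)\}$. Write $z=z_1$. Let the losses be Bernoulli with means (6), which lie in $[5/8,7/8]$, and let there be no delay.

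Flipping one coordinate of $z$ changes every mean by $\alpha/(2m)$. The two laws of the history therefore have Kullback–Leibler divergence at most $3T\alpha^2/m^2\le3/16$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Hence, for uniform $z$, each coordinate of the played vector agrees with that of $z$ with probability at least $1/4$ in each round. Each agreement costs $\alpha/(2m)$, so the regret is at least $\alpha T/8$. The same bound holds for delay as payoff, because a learner with immediate feedback can simulate those delays. ∎
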